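\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem*{rema}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bo}{\beta^{\circ}}
\newcommand{\hb}{\hat\beta}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Sample Complexity Exponents for Predictive Itemset Mining by $L_1$ Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Summary}

Predictive pattern mining fits an $L_1$-regularized linear model over all patterns, and the selected patterns are read as an explanation of the response. We study how many samples this requires for regression on itemsets. Suppose that the response is a linear combination of $s$ itemsets of length at most $k$ over $m$ items, that itemsets of length $t$ have frequency at most $p^t$, and that each item stays uncertain given the others. For conditionally independent items and no noise, the model is recovered exactly from $s^{\gamma+\varepsilon}$ samples, up to factors polynomial in $m$ and $2^k$, where $\gamma=(1+p)/(1-p)$. Without conditional independence the exponent is $2\gamma$. In the worst case, no choice of the Elastic Net hyperparameters improves either exponent. At the price of a larger exponent, the dependence on $m$ is logarithmic. For conditionally independent items, a penalty that grows geometrically with pattern length brings the exponent arbitrarily close to $1$.

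\section*{Keywords}

Predictive pattern mining, Itemset mining, Sparse learning, Sample complexity, Compatibility condition, Safe screening

\section*{Introduction}

Many datasets describe each instance by a set of items, such as the mutations in a genome or the products in a basket. Predictive pattern mining uses every itemset as a binary feature and lets an $L_1$ penalty choose among them. Boosting \cite{saigo} and safe pattern pruning (SPP) \cite{nakagawa} compute this estimator without listing all itemsets, and Yoshida et al.\ \cite{yoshida} extended SPP to the whole process of model selection. The reason for this effort is that the selected patterns can be reported as knowledge. That presumes that they are the patterns which generate the response. Selective inference \cite{suzumura} tests the patterns that were selected, but it does not say when the right ones are selected. In this paper, we ask how many samples that takes.

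Three lines of earlier work are related to this question. The first is the general theory of the Lasso, which bounds the error under a restricted eigenvalue or compatibility condition on the features \cite{bickel,vdg}. It leaves that condition to be verified. The second recovers Boolean functions that are sparse in the parity basis \cite{negahban}, which is orthonormal under uniform sampling. The third uses conjunctions, but with other data or other estimators. Kang et al.\ \cite{kang} and Erginbas et al.\ \cite{erginbas} choose the inputs at which the function is evaluated, and Behr et al.\ \cite{behr} analyze random forests with independent features and non-overlapping interactions. Erginbas et al.\ also explain why restricted isometry arguments break down for randomly sampled conjunctions. To our knowledge, no sample bound polynomial in the number of true patterns was known for the Lasso over all itemsets.

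The obstacle is that patterns nearly reproduce one another. Let $x_S$ indicate that the itemset $S$ is present. For $m$ independent items of frequency $p$ and a fixed $S$,
\[
 x_S\approx\frac1{p\,(m-|S|)}\sum_{j\notin S}x_{S\cup\{j\}}
\]
with mean squared error $O(1/m)$. Products of such relations are far more accurate still. The question is whether any of them lets the Lasso exchange the true patterns for cheaper false ones.

We show that the answer is governed by one number,
\[
 \gamma=\frac{1+p}{1-p}.
\]
Suppose that itemsets of length $t$ have frequency at most $p^t$ and that no item is nearly determined by the others. Up to factors polynomial in $m$ and exponential in the true pattern length, exact recovery of $s$ patterns from noiseless data takes $s^{\gamma+o(1)}$ samples in the worst case for conditionally independent items, and $s^{2\gamma+o(1)}$ for general items. For fair coins the exponent is $3$, although a number of samples linear in $s$ determines the model. The same exponents govern the worst-case prediction error of the Lasso under noise. For conditionally independent items, a length-weighted penalty removes almost all of this loss.

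The proof of the upper bound is a Schwarz lemma for the $L_1$ norm of the coefficients, in which the order of vanishing is measured along the prefix tree of the true patterns. The use of complex analysis to invert an erasure-type operator comes from population recovery \cite{moitra,de,polyanskiy}. Those works estimate one coefficient at a time, whereas the Lasso requires control of the total mass on $s$ patterns. The analytic discs that we use have the form of the complex geodesics of the $L_1$ ball \cite{jarnicki}. The lower bounds use the known concentration of the Taylor coefficients of powers of a Blaschke factor \cite{szehr}, the quotient property from compressed sensing \cite{woj}, and the noise barrier and large signal bias of Bellec \cite{bellec}. We prove the versions that we need.

\section*{Results}

\subsection*{Notations}

Let $[m]:=\{1,\dots,m\}$. For $x\in\{0,1\}^m$ and $T\subseteq[m]$, put $x_T:=\prod_{j\in T}x_j$. A vector $\beta$ indexed by all $T\subseteq[m]$ defines the model $f_\beta(x):=\sum_T\beta_Tx_T$, with intercept $\beta_\emptyset$. Norms of coefficient vectors never include the intercept. For $c\ge1$, we define
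\[
 \|\beta\|_c:=\sum_{T\ne\emptyset}c^{|T|}|\beta_T|,
\]
and we keep $\|\beta\|_1$ and $\|\beta\|_2$ for the unweighted $L_1$ and $L_2$ norms. For a family $F$ of nonempty itemsets, $\beta_F$ and $\beta_{F^c}$ are the restrictions of $\beta$ to $F$ and to the other nonempty itemsets. The symbols $\E_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ denote the average over the sample and the associated inner product and norm.

\subsection*{Problem Setup: Predictive Itemset Mining}

Let $m,n\ge2$. We observe independent transactions $x^{(1)},\dots,x^{(n)}$ with a common distribution, and responses
\[
 y_i=f_{\bo}(x^{(i)})+\xi_i,\qquad i\in[n].
\]
The $\xi_i$ are independent $N(0,\sigma^2)$ variables, independent of the transactions, and $\sigma=0$ is allowed. Apart from the intercept, $\bo$ is supported on an unknown family $F$ of $s\ge1$ nonempty itemsets of length at most $k$. These may overlap in any way. A \emph{solution} $\hb$ is any minimizer of
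\begin{equation}\label{eq:est}
 \frac12\|y-f_\beta\|_n^2+\lambda\Omega(\beta),\qquad \Omega(\beta):=\|\beta\|_c+\frac\kappa2\|\beta\|_2^2,
\end{equation}
over all itemsets of all lengths. For $\sigma=0$ we also allow $\lambda=0$, which means minimizing $\Omega$ subject to fitting the data exactly. The case $c=1$ is the Elastic Net model of \cite{yoshida} with squared loss, up to the scaling of $\lambda$.

We consider the following conditions, where $0<p<1$ and $0<\delta\le1/2$.
\begin{description}
\item[(A1)] $\PP(x_T=1)\le p^{|T|}$ for every itemset $T$.
\item[(A2)] The conditional probability of $x_j=1$ given all other items always lies in $[\delta,1-\delta]$.
\item[(A3)] The items are independent given a latent variable $z$, and $\PP(x_j=1\mid z)\in[\delta,1-\delta]$.
\end{description}
Condition (A3) implies (A2), and (A2) implies (A1) with $p=1-\delta$. Some condition like (A2) is needed, since two identical items cannot be told apart. Condition (A3) holds when transactions are drawn from an \emph{arbitrary} distribution and each entry is then flipped with probability $\delta$.

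Throughout the paper, we assume (A1), together with either (A2), in which case we set $\theta:=2$, or (A3), in which case we set $\theta:=1$. We also put
\[
 \rho:=\frac pc,\qquad \gamma:=\frac{1+\rho}{1-\rho},\qquad \Gamma:=1+\frac{2\log(36\gamma)}{\log(1/\rho)}.
\]

\subsection*{Compatibility of the Pattern Features}

Our main tool says that a model which is close to zero on typical transactions cannot concentrate its coefficients on a few short patterns.

\begin{theo}[Compatibility inequality]\label{th:comp}
For every $\varepsilon>0$ there is $C\ge1$, depending only on $p,\delta,c,\varepsilon$, with the following property. Let
\[
 K:=C^k\min\bigl\{m^Cs^{\theta\gamma+\varepsilon},\ s^{\theta\Gamma+\varepsilon}\bigr\}.
\]
For every family $F$ of $s$ nonempty itemsets of length at most $k$ and every coefficient vector $\Delta$,
\[
 \|\Delta_F\|_c\le\rho\|\Delta_{F^c}\|_c+\frac1{6\gamma}\|\Delta\|_c+\sqrt K\,\E|f_\Delta(x)|.
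\]
\end{theo}

The proof is given in Note S1. The first expression in $K$ has the optimal exponent of $s$, and the second does not depend on $m$. The last term is a first moment, so the inequality passes to the sample without any moment condition on long, rare patterns.

\subsection*{Recovery of the True Patterns}

Let $\tau:=C_p\sqrt{\log m\log n/n}$, where $C_p$ is a sufficiently large constant depending only on $p$.

\begin{theo}[Recovery]\label{th:rec}
Suppose that $K\tau^2\le(12\gamma)^{-2}$, that is, $n$ is at least a constant times $K\log m\log n$. With probability at least $1-1/n$, the following holds simultaneously for all $\lambda\ge16\gamma\sigma\tau$ and all $\kappa\ge0$ with $\kappa\max_{T\in F}|\bo_T|\le1/(4\gamma)$. Every solution satisfies
\[
 \|f_{\hb}-f_{\bo}\|_n^2\le36K\lambda^2,\qquad \|\hb-\bo\|_c\le36\gamma K\lambda.
\]
In particular, $\hb=\bo$ when $\sigma=\lambda=0$.
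\end{theo}

The proof is given in Note S2. With the smallest permitted $\lambda$, the prediction error is $O(\sigma^2K\log m\log n/n)$. If every nonzero $|\bo_T|$, $T\in F$, exceeds $72\gamma K\lambda$, then thresholding $|\hb_T|$ at $36\gamma K\lambda$ returns exactly the true patterns. The theorem also holds, with the same proof, when \eqref{eq:est} is restricted to any family of itemsets that contains $F$, for example by a maximum pattern length.

\subsection*{Limits of Model Selection}

The next theorem shows that the exponent $\theta\gamma$ is a property of the estimator, and that tuning $\lambda$ and $\kappa$ does not change it.

\begin{theo}[Lower bounds]\label{th:low}
Fix $p\in(0,1)$, $c\ge1$, $\theta\in\{1,2\}$ and $\varepsilon\in(0,1)$. There are arbitrarily large $k$, each with a constant $C_0$, for which the following holds. For every large $N$ there are a distribution on $m=2N$ items and a nonzero vector $\bo$ supported on a family $F$ of $s=\Theta(N^k)$ itemsets of length at most $k$. For $\theta=1$, the items are independent with frequency $p$. For $\theta=2$, they satisfy (A1) and (A2) with $\delta$ depending only on $p$. Each of the following statements holds with probability tending to one as $N\to\infty$.
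\begin{enumerate}
\item[(a)] Let $\sigma=0$ and $n\le s^{\theta\gamma-\varepsilon}$. For all $\lambda,\kappa\ge0$, every solution satisfies $\|\hb_F\|_c\le\varepsilon\|\bo\|_c$.
\item[(b)] Let $\sigma>0$, $\kappa=0$ and $n\ge N^{C_0}$, and multiply $\bo$ by a sufficiently large number depending on $N,n,\sigma$. For all $\lambda>0$, every solution satisfies
\[
 \|f_{\hb}-f_{\bo}\|_n^2\ge\sigma^2s^{\theta\gamma-\varepsilon}/n.
\]
\item[(c)] Let $\theta=1$, $\sigma=\kappa=0$ and $n\ge N^{C_0}$. For all $\lambda>0$, every solution that has the correct signs on the support of $\bo$ has at least $s^{\gamma-\varepsilon}$ nonzero coefficients.
\end{enumerate}
\end{theo}

The proof is given in Note S3. Since $k$ can be arbitrarily large, any fixed power of $m$ is absorbed by $s^\varepsilon$. Hence $\theta\gamma$ is exactly the infimum of the exponents $e$ for which $C^km^Cs^e$ noiseless samples always suffice, for some constant $C$. For $\theta=2$, this statement is for $\delta$ small enough in terms of $p$.

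Part (a) describes a complete failure: almost none of the true coefficient mass is found. Part (c) concerns screening. A safe rule never discards an active pattern, so on these instances every safe rule must keep $s^{\gamma-\varepsilon}$ patterns, even with unlimited noiseless data. By Theorem~\ref{th:rec}, the sign condition in (c) holds for all small $\lambda$.

\begin{rema}
The failure in (a) is not due to a lack of information. By a standard argument, $O(\delta^{-k}sk\log m)$ noiseless samples determine the model among all models with $s$ patterns of length at most $k$, with high probability. Indeed, consider a nonzero polynomial of degree at most $k$ and fix the items outside one of its top-degree monomials. Under (A2), this shows that it is nonzero with probability at least $\delta^k$. So, for any fixed $2s$ patterns and the intercept, each sample raises the rank of the design with probability at least $\delta^k$ until the rank is full. A Chernoff bound and a union bound over at most $(m+1)^{2sk}$ supports complete the argument.
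\end{rema}

\subsection*{Length-Weighted Penalty}

Since $\Gamma\to1$ as $c\to\infty$, Theorem~\ref{th:rec} has the following consequence.

\begin{coro}[Nearly linear sample size]\label{co:lin}
Assume (A3). For every $\varepsilon>0$ there are $c$ and $C$, depending only on $\delta$ and $\varepsilon$, such that the following holds. If $n\ge C^ks^{1+\varepsilon}\log m\log n$ and $\kappa=0$, then with probability at least $1-1/n$ the choice $\lambda=16\gamma\sigma\tau$ has prediction error at most $C^k\sigma^2s^{1+\varepsilon}\log m\log n/n$, and recovers $\bo$ exactly when $\sigma=0$.
\end{coro}

At least $s$ samples are needed even when $F$ is known. The weighted problem can still be solved by SPP. The SPP score of a node $T$ bounds the dual correlation of all its descendants \cite{yoshida}, and their thresholds are at least $\lambda c^{|T|}$. It is therefore safe to compare the score with $\lambda c^{|T|}$ in place of $\lambda$.

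\section*{Discussion}

Under (A1) and (A2), predictive itemset mining identifies a sparse model from a sample polynomial in $s$, $2^k$ and $\log m$, without any incoherence assumption. The standard penalty pays a price that grows with the density of the data. For independent items, the exponent is $11/9$ at $p=0.1$, $3$ at $p=0.5$ and $19$ at $p=0.9$. For an arbitrary distribution with entries flipped with probability $\delta$, it is $2/\delta-1$ in the worst case. These results suggest treating $c$ as a third hyperparameter in model selection. A larger $c$ lowers the exponent of $s$ and raises the factor $C^k$.

Several questions remain open. If only a logarithmic dependence on $m$ is allowed, we have shown only that the best exponent lies between $\theta\gamma$ and $\theta\Gamma$. Under noise, our sample bound for identification by thresholding is of order $K^2$, and we do not claim that it is sharp. The lower bounds are worst-case statements about specially built models. We have treated squared loss only, and our assumptions exclude exactly dependent items such as full one-hot encodings, as well as general subgraph and subsequence patterns. Finally, the results concern the sample size and do not bound the time spent traversing the pattern tree.

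\section*{Supplemental information}

\begin{description}
\item Note S1. Proof of Theorem~\ref{th:comp}
\item Note S2. Proof of Theorem~\ref{th:rec}
\item Note S3. Proof of Theorem~\ref{th:low}
\end{description}

\appendix

\section*{Note S1: Proof of Theorem \ref{th:comp}}

Any two values of $f_\Delta$ differ by at most $\|\Delta\|_1\le\|\Delta\|_c$. Hence, under any distribution of $x$, including the empirical one,
\begin{equation}\label{eq:osc}
 |\Delta_\emptyset|\le\max_x|f_\Delta(x)|\le\E|f_\Delta|+\|\Delta\|_c.
\end{equation}
We first prove two lemmas. One treats a single item, and the other assigns costs to the items along the prefix tree of $F$.

\begin{lemm}[Analytic discs]\label{le:disc}
For $v\in(\rho,1)$, let $r(v):=(v-\rho)/(1-\rho v)$.
\begin{enumerate}
\item[(i)] There are functions $a_v,b_v$, analytic near the closed unit disc, such that $\rho|a_v|+|b_v|=1$ on the unit circle and
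\[
 a_v(0)=1,\qquad b_v(0)=0,\qquad a_v(v)=0,\qquad b_v(v)=r(v).
\]
\item[(ii)] For $u\in(\rho,1)$, let $\gamma_u:=\log r(u)/\log u$. Then $r(v)\ge v^{\gamma_u}$ for $u\le v<1$, and $\gamma_u\to\gamma$ as $u\to1$.
\end{enumerate}
\end{lemm}

\begin{proof}
(i) Write $r=r(v)$, $Z=(r+\rho)(1+\rho r)$ and $z=(\zeta-\rho)/(1-\rho\zeta)$. Put
\[
 a_v(\zeta):=\frac{(r-z)(1-rz)}Z,\qquad b_v(\zeta):=\frac{r(z+\rho)(1+\rho z)}Z.
\]
The points $\zeta=0$ and $\zeta=v$ correspond to $z=-\rho$ and $z=r$, which gives the four values. If $|\zeta|=1$, then $|z|=1$, and
\[
 Z(\rho|a_v|+|b_v|)=\rho|1-rz|^2+r|1+\rho z|^2=\rho(1+r^2)+r(1+\rho^2)=Z.
\]
(ii) The function $t\mapsto-\log r(e^{-t})$ vanishes at $0$ and has derivative
\[
 \frac{1-\rho^2}{1+\rho^2-2\rho\cosh t}.
\]
This equals $\gamma$ at $0$ and increases on $[0,\log(1/\rho))$. So the ratio of the function to $t$ is increasing, with limit $\gamma$ at $0$.
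\end{proof}

Let $J$ be the union of the members of $F$, so that $|J|\le\min\{m,ks\}$. For a set $S$, write $S_{<j}:=\{i\in S:i<j\}$.

\begin{lemm}[Costs on the prefix tree]\label{le:cost}
Let $A\ge1$. There are positive integers $w(j\mid P)$, for $j\in J$ and $P\subseteq J_{<j}$, such that the sums $w(S,U):=\sum_{j\in U}w(j\mid S_{<j})$ satisfy the following.
\begin{enumerate}
\item[(i)] $w(j\mid P)\le W:=\lceil\log_2(8A|J|)\rceil$.
\item[(ii)] $2^{w(S,S)}\le s(16A)^k$ for every $S\in F$.
\item[(iii)] $\sum_{S\subseteq U\subseteq J}2^{-w(S,U)}A^{|U|}\le2$, where the sum is over pairs $(S,U)$.
\end{enumerate}
\end{lemm}

\begin{proof}
List each member of $F$ in increasing order, and let $s(P)$ be the number of members that begin with $P$. With the convention $0/0=0$, define
\[
 Q(j\mid P):=\frac{s(P\cup\{j\})}{2s(P)}+\frac1{2|J|},\qquad w(j\mid P):=\Bigl\lceil\log_2\frac{4A}{Q(j\mid P)}\Bigr\rceil.
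\]
Then $\sum_jQ(j\mid P)\le1$, and (i) is immediate. Along a member of $F$ we have $2^{w(j\mid P)}\le16A\,s(P)/s(P\cup\{j\})$. These ratios telescope, which gives (ii).

For (iii), generate a pair $(S,U)$ by listing the elements of $U$ in increasing order and marking whether each belongs to $S$. If $P$ is the set marked so far, summing over the next element and its mark contributes a factor of at most $2\sum_jA2^{-w(j\mid P)}\le1/2$. The pairs with $|U|=t$ therefore contribute at most $2^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:comp}]
Write $g=f_\Delta$ and $\pi(R)=\PP(x_R=1)$. Fix $u\in(\rho,1)$ and $q\ge2$, to be chosen at the end, and put
\[
 \eta:=\frac1{12\gamma},\qquad \nu_u:=\frac{\log\eta}{\log u},\qquad B:=\frac{4c}\rho,\qquad A:=\frac{B^2(q-1)}{\delta^2}.
\]
Take the costs of Lemma~\ref{le:cost}, and let
\[
 \zeta_0:=u^{1/W},\qquad L:=\max_{S\in F}w(S,S)\le kW,\qquad D:=\lceil\gamma_uL+\nu_uW\rceil.
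\]
Then
\begin{equation}\label{eq:D}
 \zeta_0^D\le\eta\,\zeta_0^{\gamma_uL},\qquad \zeta_0^{-\gamma_uL}\le u^{-\gamma_uk},\qquad 2^D\le2\bigl(s(16A)^k\bigr)^{\gamma_u}(16A|J|)^{\nu_u}.
\end{equation}

For $S\subseteq J$ and $j\in J$, let $w=w(j\mid S_{<j})$ and $v=\zeta_0^w\in[u,1)$, and define
\[
 a_{j,S}(\zeta):=a_v(\zeta^w),\qquad b_{j,S}(\zeta):=b_v(\zeta^w).
\]
For $j\notin J$, set $a_{j,S}:=1$ and $b_{j,S}:=0$. In all cases, $\rho|a_{j,S}|+|b_{j,S}|\le1$ on the unit circle, and these functions depend on $S$ only through $S_{<j}$. For $S\in F$, let $\Delta'_S:=\sum_{R\subseteq[m]\setminus J}\Delta_{S\cup R}\,\pi(R)$. We study the analytic function
\[
 \Psi(\zeta):=\sum_{S\in F}\sign(\Delta'_S)\,c^{|S|}\sum_{T\supseteq S}\Delta_T\,\pi(T\setminus S)\prod_{j\in S}b_{j,S}(\zeta)\prod_{j\in T\setminus S}a_{j,S}(\zeta).
\]

\emph{Step 1: the unit circle.} By (A1), $c^{|S|}\pi(T\setminus S)\le c^{|T|}\rho^{|T\setminus S|}$. Hence, for $|\zeta|=1$,
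\begin{equation}\label{eq:circle}
 |\Psi(\zeta)|\le\sum_{T\ne\emptyset}c^{|T|}|\Delta_T|\sum_{S\subseteq T\cap J}\ \prod_{j\in S}|b_{j,S}|\prod_{j\in T\setminus S}\rho|a_{j,S}|\le\|\Delta\|_c.
\end{equation}
To see that the inner sum is at most $1$, first sum over whether the largest element $j$ of $T$ belongs to $S$. This produces the factor $\rho|a_{j,S}|+|b_{j,S}|\le1$ and does not affect the other factors. Then repeat with the next largest element.

\emph{Step 2: the point $\zeta_0$.} Since $a_{j,S}(\zeta_0)=0$ for $j\in J$, only the terms with $T\cap J=S$ remain. By Lemma~\ref{le:disc}(ii), $\prod_{j\in S}b_{j,S}(\zeta_0)\ge\zeta_0^{\gamma_uL}$. Therefore
\begin{equation}\label{eq:point}
 \zeta_0^{-\gamma_uL}\,\Psi(\zeta_0)\ge\sum_{S\in F}c^{|S|}|\Delta'_S|\ge\|\Delta_F\|_c-\rho\|\Delta_{F^c}\|_c.
\end{equation}
For the last inequality, note that the sets $S\cup R$ with $R\ne\emptyset$ are distinct and lie outside $F$, and that $c^{|S|}\pi(R)\le\rho\,c^{|S\cup R|}$.

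\emph{Step 3: the origin.} Let $\partial_Ug:=\sum_{T\supseteq U}\Delta_Tx_{T\setminus U}$. Writing $a_{j,S}=1+(a_{j,S}-1)$ and expanding the product gives
\[
 \Psi=\sum_{S\in F}\ \sum_{S\subseteq U\subseteq J}\sign(\Delta'_S)\,\Lambda_{S,U}\,\psi_{S,U},
\]
where
\[
 \Lambda_{S,U}:=\E[x_{U\setminus S}\,\partial_Ug],\qquad \psi_{S,U}:=c^{|S|}\prod_{j\in S}b_{j,S}\prod_{j\in U\setminus S}(a_{j,S}-1).
\]
The function $\psi_{S,U}$ vanishes at $0$ to order at least $w(S,U)$, and $|\psi_{S,U}|\le(2c/\rho)^{|U|}$ on the unit circle.

Let $\mu$ be the Poisson measure of $\zeta_0$ on the unit circle, and define the linear functional
\[
 \mathcal L\psi:=\psi(\zeta_0)-\int\psi(\zeta)\,(\zeta_0/\zeta)^D\,d\mu(\zeta).
\]
We have $|\mathcal L\psi|\le2\max_{|\zeta|=1}|\psi|$. If $\psi$ vanishes at $0$ to order at least $D$, then $\psi/\zeta^D$ is analytic and $\mathcal L\psi=0$. By \eqref{eq:circle}, $\Psi(\zeta_0)\le\zeta_0^D\|\Delta\|_c+|\mathcal L\Psi|$.

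Let $\mathcal K$ be the family of all $U\subseteq J$ such that $w(S,U)<D$ for some $S\in F$ with $S\subseteq U$. Each $U$ has at most $2^{|U|}$ subsets $S$. Combining the above with \eqref{eq:D} and \eqref{eq:point}, we obtain
\begin{equation}\label{eq:main}
 \|\Delta_F\|_c\le\rho\|\Delta_{F^c}\|_c+\eta\|\Delta\|_c+Y,\qquad Y:=2u^{-\gamma_uk}\sum_{U\in\mathcal K}B^{|U|}\max_{S\subseteq U}|\Lambda_{S,U}|.
\end{equation}
Moreover, Lemma~\ref{le:cost}(iii) gives
\begin{equation}\label{eq:count}
 \sum_{U\in\mathcal K}A^{|U|}\le2^{D+1}.
\end{equation}

\emph{Step 4: bounding $Y$ under (A2).} The value $\partial_Ug(x)$ is a signed sum of the values of $g$ at the $2^{|U|}$ points that agree with $x$ outside $U$. By (A2) and the chain rule, each of these points has conditional probability at least $\delta^{|U|}$ given the items outside $U$. Hence $|\Lambda_{S,U}|\le\E|\partial_Ug|\le\delta^{-|U|}\E|g|$. Since $B/\delta\le A$, \eqref{eq:count} yields
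\[
 Y\le u^{-\gamma_uk}\,2^{D+2}\,\E|g|.
\]

\emph{Step 5: bounding $Y$ under (A3).} Let $p_j=\PP(x_j=1\mid z)$, $\phi_j=(x_j-p_j)/(p_j(1-p_j))$ and $\phi_U=\prod_{j\in U}\phi_j$. Given $z$, the variables $x_{U\setminus S}$ and $\partial_Ug$ are independent, and $\E[\partial_Ug\mid z]=\E[g\phi_U\mid z]$. Thus $|\Lambda_{S,U}|\le\E\,|\E[g\phi_U\mid z]|$. It follows that $Y\le\E[gh]$, where
\[
 h:=2u^{-\gamma_uk}\sum_{U\in\mathcal K}B^{|U|}\sign\bigl(\E[g\phi_U\mid z]\bigr)\,\phi_U.
\]
Given $z$, the $\phi_j$ are independent, centered and bounded by $1/\delta$, and $|h|^q$ is convex in each of them. So $\E[|h|^q\mid z]$ does not decrease if each $\phi_j$ is replaced by $\omega_j/\delta$, with independent uniform signs $\omega_j$. Bonami's inequality \cite[Chapter 9]{odonnell} states that
\[
 \Bigl(\E\Bigl|\sum_Ud_U\prod_{j\in U}\omega_j\Bigr|^q\Bigr)^{2/q}\le\sum_U(q-1)^{|U|}d_U^2
\]
for real $d_U$ and $q\ge2$. With \eqref{eq:count}, it gives $(\E|h|^q)^{1/q}\le h_0:=2u^{-\gamma_uk}2^{(D+1)/2}$. Put $t=(h_0^q/\eta)^{1/(q-1)}$. Splitting according to whether $|h|\le t$ and using \eqref{eq:osc}, we get
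\[
 Y\le t\,\E|g|+\frac{h_0^q}{t^{q-1}}\max|g|\le(t+\eta)\,\E|g|+\eta\|\Delta\|_c.
\]

\emph{Step 6: choice of $u$ and $q$.} We have $2\eta=1/(6\gamma)$. By \eqref{eq:D}, \eqref{eq:main} and Steps 4 and 5, the claimed inequality holds with $K$ replaced by
\[
 C_1^k\bigl(s^{\gamma_u}|J|^{\nu_u}\bigr)^{\theta q/(q-1)},
\]
where $C_1$ depends only on $p,\delta,c,u,q$. Taking $u$ close to $1$ and $q$ large, and using $|J|\le m$, gives the first expression in $K$. For the second, take $u=\sqrt\rho$ and $q$ large, and use $|J|\le ks$. In this case $r(u)=\sqrt\rho/(1+\sqrt\rho+\rho)$, so
\[
 \gamma_u+\nu_u=1+\frac{2\log\bigl(12\gamma(1+\sqrt\rho+\rho)\bigr)}{\log(1/\rho)}\le\Gamma.\qedhere
\]
\end{proof}

\section*{Note S2: Proof of Theorem \ref{th:rec}}

We first control all patterns at once on the sample. Long patterns are handled by the same monotonicity that underlies pruning.

\begin{lemm}[Uniform deviations]\label{le:dev}
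Under (A1), with probability at least $1-1/n$,
\begin{enumerate}
\item[(i)] $|\langle x_T,\xi\rangle_n|\le\sigma\tau$ for every $T\subseteq[m]$;
\item[(ii)] $\bigl|\E|f_\Delta|-\E_n|f_\Delta|\bigr|\le\tau\|\Delta\|_1$ for every $\Delta$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $\ell=\lceil\log n/\log(1/p)\rceil$. For $|T|\le\ell$, the quantity $\langle x_T,\xi\rangle_n$ is an average of independent centered variables with sub-Gaussian norm $O(\sigma)$. For $|T|>\ell$, take $T'\subset T$ with $|T'|=\ell$. Then $|\langle x_T,\xi\rangle_n|\le\langle x_{T'},|\xi|\rangle_n$. The right side is an average of independent variables with sub-Gaussian norm $O(\sigma)$ and mean at most $\sigma p^\ell\le\sigma/n$. A union bound over the at most $(m+1)^\ell$ sets of size at most $\ell$ proves (i) with probability at least $1-1/(2n)$. For independent uniform signs $\omega_i$, the same argument gives
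\[
 \E\max_T|\langle x_T,\omega\rangle_n|=O_p\bigl(\sqrt{\log m\log n/n}\bigr),
\]
where the subscript means that the constant depends on $p$.

For (ii), we may assume $\|\Delta\|_1=1$. If $|\Delta_\emptyset|>1$, then $f_\Delta$ has constant sign, and replacing $\Delta_\emptyset$ by its sign does not change the left side. So we may also assume $|\Delta_\emptyset|\le1$. The symmetrization and contraction inequalities \cite[Chapter 11]{blm} give
\[
 \E\sup_\Delta\bigl|\E|f_\Delta|-\E_n|f_\Delta|\bigr|\le4\,\E\sup_\Delta|\langle f_\Delta,\omega\rangle_n|\le8\,\E\max_T|\langle x_T,\omega\rangle_n|.
\]
Changing one transaction changes the supremum on the left by at most $1/n$. By the bounded differences inequality, it exceeds its mean by more than $\sqrt{\log(2n)/(2n)}$ with probability at most $1/(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rec}]
We work on the event of Lemma~\ref{le:dev}. Since $\sqrt K\tau\le1/(12\gamma)$ and $\E_n|f|\le\|f\|_n$, Theorem~\ref{th:comp} gives, for every $\Delta$,
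\[
 \|\Delta_F\|_c-\rho\|\Delta_{F^c}\|_c\le\frac{\|\Delta\|_c}{4\gamma}+\sqrt K\|f_\Delta\|_n.
\]
Using the identity $X-X'=\frac2{1+\rho}(X-\rho X')-\frac1\gamma(X+X')$, we deduce
\begin{equation}\label{eq:cone}
 \|\Delta_F\|_c-\|\Delta_{F^c}\|_c\le2\sqrt K\|f_\Delta\|_n-\frac{\|\Delta\|_c}{2\gamma}.
\end{equation}
Now let $\Delta=\hb-\bo$ and $g=f_\Delta$. By convexity of the squared norm and the condition on $\kappa$,
\[
 \Omega(\bo)-\Omega(\hb)\le\Bigl(1+\frac1{4\gamma}\Bigr)\|\Delta_F\|_c-\|\Delta_{F^c}\|_c\le2\sqrt K\|g\|_n-\frac{\|\Delta\|_c}{4\gamma}.
\]
If $\sigma=\lambda=0$, the left side is nonnegative and $\|g\|_n=0$. Hence $\|\Delta\|_c=0$, and $\Delta_\emptyset=0$ by \eqref{eq:osc}.

If $\lambda>0$, optimality gives $\frac12\|g\|_n^2\le\langle g,\xi\rangle_n+\lambda(\Omega(\bo)-\Omega(\hb))$. By Lemma~\ref{le:dev}(i) and \eqref{eq:osc},
\[
 \langle g,\xi\rangle_n\le\sigma\tau\bigl(\|g\|_n+2\|\Delta\|_c\bigr).
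\]
Since $\sigma\tau\le\lambda/(16\gamma)$ and $K\ge1$, we obtain
\[
 \frac12\|g\|_n^2+\frac\lambda{8\gamma}\|\Delta\|_c\le3\sqrt K\lambda\|g\|_n.
\]
Thus $\|g\|_n\le6\sqrt K\lambda$ and $\lambda\|\Delta\|_c/(8\gamma)\le9K\lambda^2/2$, as claimed.
\end{proof}

\section*{Note S3: Proof of Theorem \ref{th:low}}

The construction starts from a polynomial with a zero of order $D$ at $\rho$ whose coefficient mass lies almost entirely in degrees up to about $D/\gamma$.

\begin{lemm}[Extremal polynomial]\label{le:poly}
For every rational $\alpha>0$ there are arbitrarily large integers $D$ and $k$ with $k\le(1/\gamma+\alpha)D$, and a real polynomial $H(z)=\sum_{t\ge1}h_tz^t$ divisible by $(z-\rho)^D$, such that
\[
 \sum_{t\le k}|h_t|=1,\qquad\sum_{t>k}|h_t|\le\alpha.
\]
\end{lemm}

\begin{proof}
Let $\alpha_0=\alpha/3$ and
\[
 \Phi(z):=\Bigl|\frac{z-\rho}{1-\rho z}\Bigr|\,\Bigl|\frac{1-z}2\Bigr|^{\alpha_0}.
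\]
On the unit circle, $\Phi\le1$, with equality only at $-1$. At that point, the derivative of $\log\Phi$ with respect to $\log|z|$ is $1/\gamma+\alpha_0/2$. Near $-1$ this derivative stays below $1/\gamma+\alpha_0$. Away from $-1$, continuity gives $\Phi\le1$ on circles of radius slightly larger than $1$. So there is $R\in(1,1/\rho)$ with $\Phi\le R^{1/\gamma+\alpha_0}$ on $|z|=R$.

For $D$ with $\alpha_0D$ an integer, consider
\[
 G(z):=z\Bigl(\frac{z-\rho}{1-\rho z}\Bigr)^D\Bigl(\frac{1-z}2\Bigr)^{\alpha_0D}=\sum_{t\ge1}G_tz^t,\qquad k:=\lceil(1/\gamma+2\alpha_0)D\rceil.
\]
Cauchy's estimate gives $\sum_{t>k}|G_t|\le R^{1-\alpha_0D}/(R-1)$, which tends to $0$ as $D\to\infty$. On the other hand, $\sum_t|G_t|\ge|G(-1)|=1$. The Taylor series of $G/(z(z-\rho)^D)$ is absolutely summable. Truncating it changes the coefficients of $G$ by an arbitrarily small amount in $L_1$ norm. We obtain $H$ by truncating and normalizing.
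\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Apply Lemma~\ref{le:poly} with $\alpha<\varepsilon/(4\gamma^2)$. Let $F$ consist of all nonempty subsets of $[N]$ of size at most $k$, so that $s=\Theta(N^k)$ and $s\le N^k$. For large $D$, we have $k(\theta\gamma-\varepsilon)\le D(\theta-\varepsilon/(2\gamma))\le\theta D-2$, and hence
\begin{equation}\label{eq:exp}
 s^{\theta\gamma-\varepsilon}\le N^{\theta D-2}.
\end{equation}
From now on $D$, $k$ and $H$ are fixed and $N\to\infty$. Implicit constants may depend on $p,c,D,k,H$, and estimates of random quantities hold with probability tending to one.

\emph{The distribution.} The items $N+1,\dots,2N$, called the second block, are independent with frequency $p$ and independent of the first block $[N]$. For nonempty $U$ in the second block, the functions
\[
 \chi_U:=\prod_{j\in U}\frac{x_j-p}{\sqrt{p(1-p)}}
\]
are orthonormal. For sets $U$ of a fixed size, $|\chi_U|$ is bounded above and below by positive constants, and the coefficient vector of $\chi_U$ has bounded norms.

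Let $V=\sum_{j\le N}x_j$. For $\theta=1$, the first block is also independent with frequency $p$. For $\theta=2$, we multiply this product law by $\exp(-2|V-V_0|/p)$, where $V_0=\lfloor pN\rfloor-2$, and normalize. The conditional odds of each item then change by a factor $e^{\pm2/p}$, so (A2) holds with $\delta$ depending only on $p$.

We check (A1) for $\theta=2$. Since $V_0$ is within $O(1)$ of the binomial mode, $\PP(V=t)\le2e^{-2|t-V_0|/p}$ for large $N$. Therefore
\[
 \E e^{(V-pN)/p}\le2e^{-2}\sum_{i\in\mathbb Z}e^{-|i|}<1.
\]
For $T\subseteq[N]$ with $|T|=t$, exchangeability and Jensen's inequality give
\[
 \PP(x_T=1)\le\E(V/N)^t\le p^t\,\E e^{t(V-pN)/(pN)}\le p^t.
\]
Thus (A1) holds. For both values of $\theta$, we have $\E(V/N-p)^{2D}=O(N^{-\theta D})$.

\emph{The model.} Let $g(x):=H(V/(cN))$, and write $g=f_\Delta$. Since $H$ vanishes to order $D$ at $p/c$,
\begin{equation}\label{eq:small}
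 \E g^2=O(N^{-\theta D}).
\end{equation}
In the expansion of $(V/N)^t$, each $t$-subset has coefficient $t!/N^t$, and each smaller subset has coefficient $O(N^{-t})$. So $\Delta$ is supported on nonempty subsets of $[N]$ of size at most $\deg H$, and
\begin{equation}\label{eq:coef}
 \Delta_T=c^{-|T|}\bigl(h_{|T|}+O(1/N)\bigr)\Big/\binom N{|T|}.
\end{equation}
We take $\bo:=\Delta_F$. Then
\[
 \|\bo\|_c=1+o(1),\qquad\|\Delta_{F^c}\|_c\le\alpha+o(1),\qquad\|\Delta_{F^c}\|_2^2=O(N^{-k-1}).
\]

\emph{Part (a).} We construct a cheap model that fits the data exactly. Let $\mathcal U$ be the family of $(4D+k)$-subsets of the second block, let $M=|\mathcal U|$, and put
\[
 Q(x,x'):=\frac1M\sum_{U\in\mathcal U}\chi_U(x)\chi_U(x').
\]
The matrix $\mathbf Q=(Q(x^{(i)},x^{(l)}))_{i,l}$ has diagonal entries bounded below by a positive constant. The sum of the squares of its other entries has mean at most $n^2/M=o(1)$. So its smallest eigenvalue is bounded below by a positive constant.

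Let $\mathbf g=(g(x^{(i)}))_i$ and $\mathbf w=\mathbf Q^{-1}\mathbf g$. By \eqref{eq:exp} and \eqref{eq:small}, the Euclidean norms of $\mathbf g$ and $\mathbf w$ are $o(1)$. The function $f_e:=\sum_i\mathbf w_iQ(x^{(i)},\cdot)$ agrees with $g$ on the sample. Writing it as $\sum_Ud_U\chi_U$, we have
\[
 \Bigl(\sum_U|d_U|\Bigr)^2\le M\sum_Ud_U^2=\mathbf g^\top\mathbf Q^{-1}\mathbf g=o(1),
\]
so $\|e\|_c=o(1)$. By orthonormality, the coefficient vector of $Q(x^{(i)},\cdot)$ has expected squared $L_2$ norm $O(1/M)$. Since $n/M=O(N^{-k-2})$, the Cauchy--Schwarz and Markov inequalities give $\|e\|_2^2=O(N^{-k-1})$.

The vector $\tilde\beta:=e-\Delta_{F^c}$ fits the noiseless data exactly. Hence $\Omega(\hb)\le\Omega(\tilde\beta)$ for every $\lambda,\kappa\ge0$, and one of the following holds:
\[
 \|\hb\|_c\le\|\tilde\beta\|_c\le\alpha+o(1),\qquad\text{or}\qquad\|\hb\|_2\le\|\tilde\beta\|_2=O(N^{-(k+1)/2}).
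\]
In the second case, $\|\hb_F\|_c\le c^k\sqrt s\,\|\hb\|_2=o(1)$. Since $\alpha<\varepsilon$, both cases prove (a).

\emph{Optimality conditions for parts (b) and (c).} Here $K$ is bounded by a fixed power of $N$. Choose $C_0>2\theta D$ so large that $n\ge N^{C_0}$ implies $K\tau=o(1)$. We work on the event of Lemma~\ref{le:dev}. For $\kappa=0$ and $\lambda>0$, the residual $\hat r=y-f_{\hb}$ satisfies $\langle1,\hat r\rangle_n=0$ and $|\langle x_T,\hat r\rangle_n|\le\lambda c^{|T|}$. When $\hb_T\ne0$ and $T\ne\emptyset$, it satisfies $\langle x_T,\hat r\rangle_n=\lambda c^{|T|}\sign(\hb_T)$. Consequently,
\begin{equation}\label{eq:kkt1}
 |\langle f_{\beta},\hat r\rangle_n|\le\lambda\|\beta\|_c\quad\text{for every }\beta.
\end{equation}
If $\hb$ has the correct signs on the support of $\bo$, then also
\begin{equation}\label{eq:kkt2}
 \langle g,\hat r\rangle_n\ge\lambda\bigl(\|\Delta_F\|_c-\|\Delta_{F^c}\|_c\bigr)\ge\lambda/2.
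\end{equation}

\emph{Part (b).} Let the true vector be $t\bo$, and put $v=f_{t\bo}-f_{\hb}$, so that $\hat r=v+\xi$. We may assume $\|v\|_n\le\sigma$, since otherwise the claim is immediate.

We first show that the signs are correct when $t$ is large. There are finitely many possible samples of transactions. Hence there is $L_0=L_0(N,n)$ such that every model $f$ agrees on the sample with some $f_\beta$ satisfying $\|\beta\|_c\le L_0\|f\|_n$. A solution minimizes $\|\cdot\|_c$ among all vectors with the same fitted values, so $\|\hb\|_c\le\|t\bo\|_c+L_0\sigma$. For $\Delta^*=\hb-t\bo$, this implies $\|\Delta^*_{F^c}\|_c-\|\Delta^*_F\|_c\le L_0\sigma$. By \eqref{eq:cone},
\[
 \|\Delta^*\|_c\le2\gamma(2\sqrt K+L_0)\sigma.
\]
This bound does not depend on $t$ or $\lambda$. So the signs are correct for large $t$, and \eqref{eq:kkt2} holds.

Now let $\mathcal U$ be the family of $\theta D$-subsets of the second block, let $M=|\mathcal U|=\Theta(N^{\theta D})$, and put
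\[
 \varphi:=\frac1M\sum_{U\in\mathcal U}\sign(\langle\chi_U,\xi\rangle_n)\,\chi_U.
\]
The empirical Gram matrix of these $\chi_U$ differs from the identity by a matrix with expected squared Frobenius norm $O(M^2/n)=o(1)$. Hence $\|\varphi\|_n=O(M^{-1/2})$ for every choice of the signs. Given the transactions, $\langle\varphi,\xi\rangle_n=M^{-1}\sum_U|\langle\chi_U,\xi\rangle_n|$ has mean at least a constant times $\sigma/\sqrt n$, and it is $O((Mn)^{-1/2})$-Lipschitz in $\xi$. A function of $\xi$ with Lipschitz constant $l$ has variance at most $\sigma^2l^2$, by the Gaussian Poincar\'e inequality \cite{blm}. Therefore $\langle\varphi,\xi\rangle_n\ge c_1\sigma/\sqrt n$ for a constant $c_1>0$. By \eqref{eq:small}, we also have $\|g\|_n^2\le N^{1-\theta D}$, and thus $\langle g,\xi\rangle_n=o(\sigma/\sqrt n)$. None of these estimates involves $t$ or $\lambda$.

By \eqref{eq:kkt1}, $\langle\varphi,\hat r\rangle_n\le C_2\lambda$ for a constant $C_2$. Together with \eqref{eq:kkt2}, this gives $\langle\varphi-2C_2g,\,v+\xi\rangle_n\le0$, in which $\lambda$ no longer appears. Hence
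\[
 (c_1-o(1))\frac\sigma{\sqrt n}\le\|\varphi-2C_2g\|_n\|v\|_n=O\bigl(N^{(1-\theta D)/2}\bigr)\|v\|_n.
\]
Squaring and using \eqref{eq:exp} proves (b).

\emph{Part (c).} Let $\mathcal A$ be the family of nonempty itemsets with $\hb_T\ne0$. It contains the support of $\bo$. So the residual is the restriction to the sample of the function $v=f_{\bo}-f_{\hb}$, whose nonconstant monomials all lie in $\mathcal A$. By Theorem~\ref{th:rec} and \eqref{eq:osc}, $\|v\|_n\le6\sqrt K\lambda$, and the absolute values of all coefficients of $v$ sum to $O(K\lambda)$.

Lemma~\ref{le:dev}(ii) gives $|\E x_T-\E_nx_T|\le\tau$ for all $T$. This has two consequences. First, every $T\in\mathcal A$ satisfies
\[
 \lambda\le|\langle x_T,v\rangle_n|\le(p^{|T|}+\tau)^{1/2}\cdot6\sqrt K\lambda.
\]
Since $K\tau=o(1)$, it follows that $|T|=O(\log K)=O(\log N)$. Second, a product of monomials is a monomial, so uniformly in $T\subseteq[m]$,
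\begin{equation}\label{eq:transfer}
 \bigl|\E[x_Tv]-\langle x_T,v\rangle_n\bigr|=O(K\tau\lambda)=o(\lambda),
\end{equation}
where the expectation is over a fresh transaction.

Define
\[
 g_0:=\sum_th_tc^{-t}\binom Nt^{-1}\sum_{T\subseteq[N],\,|T|=t}x_T.
\]
By \eqref{eq:coef}, its coefficient vector is within $o(1)$ of $\Delta$ in the norm $\|\cdot\|_c$. So \eqref{eq:kkt1}, \eqref{eq:kkt2} and \eqref{eq:transfer} give $\E[g_0v]\ge\lambda/3$.

Expand $g_0$ in the functions $\varphi_U:=\prod_{j\in U}(x_j-p)$, $U\subseteq[N]$. Since $\binom{N-i}{t-i}/\binom Nt=\binom ti/\binom Ni$, the coefficient of a set $U$ of size $i$ is
\[
 \frac{c^{-i}H^{(i)}(\rho)}{i!\,\binom Ni}.
\]
This is zero unless $D\le i\le\deg H$, and it is then $O(N^{-D})$. For such $U$, \eqref{eq:kkt1} and \eqref{eq:transfer} give $\E[\varphi_Uv]=O(\lambda)$. By independence of the items, $\E[\varphi_Uv]=0$ unless $U$ is contained in a member of $\mathcal A$. The number of such $U$ is $O(|\mathcal A|(\log N)^{\deg H})$. Therefore
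\[
 \lambda/3\le O\bigl(\lambda N^{-D}|\mathcal A|(\log N)^{\deg H}\bigr).
\]
Thus $|\mathcal A|\ge N^{D-1}$ for large $N$, and (c) follows from \eqref{eq:exp}.
\end{proof}

\end{document}
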